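# Triply Exponential Lower Bounds on the Horizon and Penalty of Automaton Based Rewards for Linear Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a Markov decision process (MDP) and a linear temporal logic (LTL) formula is often sought by maximizing a discounted reward, paid by an automaton that reads the labels of the MDP. We determine how the parameters of this approach grow with the formula in the worst case. We construct one MDP with 22 states, and formulas with $O(n)$ distinct subformulas that can be satisfied on it with probability one. Unless the automaton's size or the horizon $1/(1-\gamma)$ is $2^{2^{2^{\Omega(n)}}}$, some optimal policy satisfies the formula with probability zero. This holds for arbitrary real rewards, nondeterministic automata, and transition dependent discount factors at most $\gamma<1$. On a second fixed MDP, we prove a bound of the same order for the penalty in Rabin weighted rewards. It applies to one-pair automata up to triply exponential size, with $\gamma$ close to one. Both bounds are tight up to the constant in the top exponent.

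## I. Introduction

LTL is a standard language for describing control tasks in stochastic environments. When the MDP is known, a controller can be computed in time doubly exponential in the formula [2]. Sadigh *et al.* [1] proposed a route that is better suited to learning. They translate the formula to a Rabin automaton, pay $w_G>0$ and $w_B<0$ on the two sets of an acceptance pair, and maximize the utility with discount factor $\gamma$. Their Theorem 1 asserts that beyond certain thresholds $\gamma^*$ and $w_B^*$, the optimal policies satisfy the formula with probability one whenever that is possible. Hahn *et al.* [3] found counterexamples to the assertion in full generality. Bozkurt *et al.* [4] obtained a threshold theorem for all formulas by using limit-deterministic automata and two discount factors.

Existing lower bounds on such thresholds vary the environment. Alur *et al.* [5] defeat any given discounted reward machine by choosing extreme transition probabilities afterwards. Yang *et al.* [6] use small probabilities to rule out uniform sample bounds. These arguments leave open what happens when the MDP is small and known in advance, and only the task grows. One might expect that a well chosen automaton, with rewards that guide the agent, would then keep the horizon moderate.

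We show that it cannot. On one fixed MDP whose only randomness is a fair coin, either the automaton or the horizon must be triply exponential in the formula. This is one exponential more than the cost of computing a correct controller directly. On a second fixed MDP, the penalty threshold $w_B^*$ of [1] is triply exponential as well, for every one-pair automaton that is not itself that large. The results concern discounted rewards computed from labels. They do not apply to the undiscounted reduction of [3], or to the average reward machines of Le *et al.* [7], which observe states and actions.

Our construction borrows several ideas. Comparing earlier blocks of a word with a final block is the device behind doubly exponential lower bounds for automata [9], and doubly exponential waiting times are known for LTL games [10]. Checking a number modulo a random small number, and using runs of heads as a slow clock, are familiar from the work of Freivalds [11]. The conflict between a slow safe action and a fast risky one appears in [3], [5], and [5] also pumps cycles of a reward machine. Our upper bound is a two-parameter form of the polynomial root argument of Grand-Clément and Petrik [8]. We add a divisibility test written in LTL, and a pumping inequality that lets one MDP defeat all reward values at once.

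Section II fixes notation. Section III states the bounds and builds the divisibility test. Section IV presents the two MDPs, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries

We use LTL with the operators $\mathbf X,\mathbf U,\mathbf F,\mathbf G$ over an alphabet $\Sigma=2^\Pi$. The *size* $|\phi|$ of a formula is its number of distinct subformulas. A finite word is a *good prefix* of $\phi$ if all its infinite extensions satisfy $\phi$. A formula is *co-safe* if each of its models has a good prefix. We write $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{2^{2^x}}$.

**Definition 1.** A *deterministic Rabin automaton* (DRA) is a finite, complete, deterministic automaton over $\Sigma$ with a list of pairs $(G,B)$ of disjoint sets of states. It accepts a word if, for some pair, the run visits $G$ infinitely often and $B$ finitely often.

Every formula $\phi$ has a DRA with $\exp_2(O(|\phi|))$ states [12]. Its good prefixes are recognized by a deterministic finite automaton that obeys the same bound [9].

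**Definition 2.** A *labeled MDP* consists of a finite state set $S$, an initial state, finitely many actions at each state, transition probabilities, and a labeling $L:S\to\Sigma$. A run satisfies $\phi$ if its sequence of labels does.

The *gain* of a policy is its expected long run average reward. In a finite MDP with fixed rewards, once $\gamma$ is close enough to one, every $\gamma$-optimal stationary policy has maximal gain from every state [8], [13, Ch. 10].

We need two facts about primes. First, $\operatorname{lcm}(1,\dots,N)\ge 2^N$ for $N\ge7$ [14]. Second, $\sum_{p\le y}(\ln p)/p=\ln y+O(1)$, where $p$ ranges over primes [15, Thm. 425].

## III. Limits of Synthesis through Reward Maximization

### A. Problem Formulation

**Definition 3.** A *reward automaton* has a finite state set $Q$, an initial state, and finitely many transitions $q\xrightarrow{x}q'$, with at least one for each $q\in Q$ and $x\in\Sigma$. Each transition carries a real reward and a discount factor in $(0,1)$. If $\gamma$ is the largest of these factors, the *horizon* is $H=1/(1-\gamma)$.

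**Definition 4.** The *product* of an MDP and a reward automaton has state set $S\times Q$. At $(s,q)$ the agent chooses an action and a transition $q\xrightarrow{L(s)}q'$. If the transition at time $t$ has reward $r_t$ and discount factor $\gamma_t$, the utility is
$$\mathbb E\sum_{t\ge0}\gamma_0\cdots\gamma_{t-1}\,r_t .$$
We write $V(s,q)$ for its maximum. An *optimal policy* is a stationary policy on the product that attains $V$ at every state.

A stationary policy is optimal exactly when all its choices are *greedy*, that is, when they attain the maximum in Bellman's equation.

**Definition 5.** The *Rabin weighted reward* [1] of a DRA and a pair $(G,B)$ pays $w_G>0$ in $G$, $w_B<0$ in $B$, and zero elsewhere, with one discount factor $\gamma$. Its *penalty ratio* is $w=|w_B|/w_G$.

Rabin weighted rewards are reward automata. So are the rewards of [4], once each jump into the accepting component is merged with the letter that follows it. Definition 3 also allows automata that have no relation to the formula, and rewards chosen with full knowledge of the MDP.

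**Theorem 1.** *There are an MDP $\mathcal M$ with 22 states and transition probabilities in $\{0,\frac12,1\}$, co-safe formulas $\phi_n$, and formulas $\psi_n$, all formulas of size $O(n)$, with the following properties.*

1. *A controller with $\exp_2(O(n))$ memory states satisfies $\phi_n$ and $\psi_n$ with probability one.*
2. *Fix $0<\beta<1$ and let $n$ be sufficiently large. Consider any reward automaton whose number of states and horizon are at most $\exp_3(\beta n)$. Some optimal policy satisfies $\phi_n$ with probability at most $\frac{1+\beta}2+O(\frac1n)$, and satisfies $\psi_n$ with probability zero.*

*Proof.* See Appendix A. Correct control requires a triply exponential wait. The agent may instead gamble, which either removes the wait or makes it endless. A small automaton with a short horizon cannot reward the long wait more than this gamble. ∎

The word "some" cannot be replaced by "every", because zero rewards make all policies optimal. One failing optimal policy is enough to refute a guarantee for arbitrary optimizers, such as the one in [1].

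**Theorem 2.** *There are an MDP $\mathcal M_0$ with 8 states and transition probabilities in $\{0,\frac12,1\}$, and formulas $\chi_n$ of size $O(n)$ that can be satisfied with probability one after any finite history, with the following property. Let $n\ge3$. Take any one-pair DRA for $\chi_n$ with at most $\exp_3(n-1)$ states, and any penalty ratio $w\le\exp_3(n-1)$. For all $\gamma$ sufficiently close to one, every optimal policy satisfies $\chi_n$ with probability zero.*

*Proof.* See Appendix B. A correct policy collects positive rewards at a triply exponentially small rate. An incorrect one collects them much faster, and is penalized only at a triply exponentially small rate. ∎

The next theorem shows that a fourth exponential is never needed, and that our examples can be solved at the third.

**Theorem 3.**

1. *Consider a Rabin weighted reward on a product with $K$ states whose transition probabilities are multiples of $1/D$, for an integer $D$. Put $Z=K(3D)^K$. The set of optimal policies is the same for all parameters with*
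$$w\ge 2Z,\qquad \frac1{1-\gamma}\ge 4Zw. \tag{1}$$
2. *Each of $\phi_n,\psi_n,\chi_n$ has a one-pair DRA with $\exp_2(O(n))$ states for which, under (1), every optimal policy satisfies the formula with probability one on the corresponding MDP.*

*Proof.* See Appendix C. Optimality is decided by the signs of polynomials with bounded integer coefficients, and these signs are constant on (1). ∎

For a fixed rational MDP and a DRA of the standard size, $Z=\exp_3(O(|\phi|))$. Thus, whenever the thresholds of [1] exist for such a DRA, some triply exponential horizon and penalty succeed. By Theorems 1 and 2, only the constant in the top exponent can be improved.

### B. A Divisibility Test in LTL

We use three atomic propositions and name the eight letters
$$\Sigma=\{\mathsf a,\mathsf b,\mathsf e,\mathsf h,\mathsf t,\#,0,1\}.$$
The *coin letters* $\mathsf h$ and $\mathsf t$ stand for heads and tails. Put $N=2^n$ and $\Lambda=\operatorname{lcm}(1,\dots,N)$. For $n\ge3$ we have $2^N\le\Lambda\le N!\le 2^{nN}$.

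**Definition 6.** An *$\mathsf a$-trial* is a word in
$$\mathsf a\,\{\#,0,1,\mathsf h\}^*\,\mathsf t\,\{\#,0,1\}^*\,\mathsf e\,\{\mathsf h,\mathsf t\}^n .$$
A *$\mathsf b$-trial* has the same form, but starts with $\mathsf b$ and ends in $\{0,1\}^n$. The *count* $k$ of a trial is its number of coin letters before $\mathsf e$. Its last $n$ letters encode a number $c$ in binary, least significant digit first, with $\mathsf h$ read as 1 and $\mathsf t$ as 0. Its *modulus* is $d=c+1\in\{1,\dots,N\}$.

Write $\langle x\rangle$ for the $n$-digit encoding of $x$. For $i\ge1$, the *row* $\rho_i$ is the concatenation of the records
$$\#\,\langle x\rangle\,\langle (i-1)\bmod(x+1)\rangle,\qquad x=0,\dots,N-1 .$$
A trial is *honest* if the word between its first letter and $\mathsf e$ is $\mathsf h\rho_1\cdots\mathsf h\rho_{k-1}\mathsf t\rho_k$. An honest trial thus counts its coin letters modulo every possible modulus. The formula will check only the modulus revealed at the end.

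Let $\mathit{coin}=\mathsf h\vee\mathsf t$, $\mathit{bit}=0\vee1$, $\mathit{one}=1\vee\mathsf h$ and $\mathit{rec}=\#\vee\mathit{bit}$. For $1\le j\le n$ define
$$
\begin{aligned}
c_j&=\neg\mathsf e\ \mathbf U\ (\mathsf e\wedge\mathbf X^j\mathit{one}),\\
\mathit{match}&=\#\wedge\bigwedge_{j=1}^{2n}\mathbf X^j\mathit{bit}\wedge\bigwedge_{j=1}^n(\mathbf X^j\mathit{one}\leftrightarrow c_j),\\
v_j&=(\neg\mathit{match}\wedge\neg\mathsf e)\ \mathbf U\ (\mathit{match}\wedge\mathbf X^{n+j}\mathit{one}),\\
v'_j&=\mathbf X\big(\neg\mathit{coin}\ \mathbf U\ (\mathit{coin}\wedge v_j)\big).
\end{aligned}
$$
The $c_j$ are the digits of $c$. The $v_j$ read the residue in the next record with address $c$, and the $v'_j$ take that reading at the next coin letter. With carries $u_1=\mathit{true}$ and $u_{j+1}=u_j\wedge v_j$, define
$$
\begin{aligned}
\mathit{full}&=\bigwedge_{j=1}^n(v_j\leftrightarrow c_j),\\
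\mathit{step}&=\bigwedge_{j=1}^n\Big(v'_j\leftrightarrow\big(\neg\mathit{full}\wedge(v_j\oplus u_j)\big)\Big),\\
\mathit{end}(\kappa)&=\mathit{rec}\ \mathbf U\ \Big(\mathsf e\wedge\bigwedge_{j=1}^n\mathbf X^j\kappa\Big),\\
\mathit{test}(\theta,\kappa)&=\Big(\bigwedge_{j=1}^n\neg v'_j\Big)\wedge\mathbf X\Big(\big(\mathit{rec}\vee(\mathsf h\wedge\mathit{step})\big)\ \mathbf U\ \big(\mathsf t\wedge\theta\wedge\mathbf X\,\mathit{end}(\kappa)\big)\Big).
\end{aligned}
$$
Finally, let
$$\mathit{pass}_{\mathsf a}=\mathsf a\wedge\mathit{test}(\mathit{full},\mathit{coin}),\qquad \mathit{pass}_{\mathsf b}=\mathsf b\wedge\mathit{test}(\neg\mathit{full},\mathit{bit}).$$
These formulas have size $O(n)$, since the powers of $\mathbf X$ share their subformulas. Written out without sharing, they have length $O(n^4)$.

**Proposition 1.** *For $x\in\{\mathsf a,\mathsf b\}$, the formula $\mathit{pass}_x$ holds only where an $x$-trial starts, and its truth there depends on that trial alone. Call the trial* passed *if it holds. A passed $\mathsf a$-trial has $d\mid k$, and a passed $\mathsf b$-trial has $d\nmid k$. For honest trials these conditions are also sufficient.*

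*Proof.* The until operators in $\mathit{test}$ and $\mathit{end}$ enforce the form in Definition 6. Before $\mathsf e$, the $c_j$ encode $c$. A matching record cannot contain $\mathsf e$, and $v_j$ does not search beyond $\mathsf e$. The $v'_j$ matter only at the first letter and at the letters $\mathsf h$ before $\mathsf t$. Hence no letter outside the trial matters.

Let $\nu_i$ be the number encoded by $v_1,\dots,v_n$ at the $i$-th coin letter. The first conjunct of $\mathit{test}$ says that $\nu_1=0$. The formula $\mathit{step}$ says that $\nu_{i+1}=0$ if $\nu_i=c$, and $\nu_{i+1}=(\nu_i+1)\bmod N$ otherwise. Together they hold exactly when $\nu_i=(i-1)\bmod d$ for all $i\le k$, as is the case in an honest trial. Given this, $\mathit{full}$ holds at the $k$-th coin letter exactly when $d\mid k$. ∎

Suppose the agent can write any letter other than $\mathsf h$ and $\mathsf t$, and can toss a fair coin to produce one of those two. Algorithm 1 then passes $\mathsf a$-trials without risk.

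**Algorithm 1: Patient Controller**

Repeat forever:

1. Write $\mathsf a$ and set $i\leftarrow0$.
2. Toss the coin, set $i\leftarrow i+1$, and write $\rho_i$. Repeat this step if the toss was heads.
3. If $\Lambda$ divides $i$, write $\mathsf e$ and toss the coin $n$ times.

Only $i\bmod\Lambda$ matters, so the controller has $\exp_2(O(n))$ memory states. Each round writes $\mathsf e$ with probability at least $2^{-\Lambda}$, so $\mathsf e$ occurs infinitely often almost surely. By Proposition 1, every $\mathsf e$ lies in a passed $\mathsf a$-trial.

## IV. Case Studies

### A. An Agent That May Gamble

The MDP $\mathcal M$ has states $(x,\mathrm{fair})$ for $x\in\Sigma$, and states $(x,\mathrm{free})$ and $(x,\mathrm{stuck})$ for $x\ne\mathsf e$. The label of a state is $x$, so the second component is hidden from the automaton. The initial state is $(0,\mathrm{fair})$.

| Current copy | Action | Next state |
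|---|---|---|
| fair | write $x\notin\{\mathsf h,\mathsf t\}$ | $(x,\mathrm{fair})$ |
| fair | toss | $(\mathsf h,\mathrm{fair})$ or $(\mathsf t,\mathrm{fair})$, each with probability $\frac12$ |
| fair | gamble | $(\mathsf a,\mathrm{free})$ or $(\mathsf a,\mathrm{stuck})$, each with probability $\frac12$ |
| free | write $x\ne\mathsf e$ | $(x,\mathrm{free})$ |
| free | write $\mathsf e$ | $(\mathsf e,\mathrm{fair})$ |
| stuck | write $x\ne\mathsf e$ | $(x,\mathrm{stuck})$ |

After a gamble the agent chooses the coin letters itself, but with probability $\frac12$ it can never write $\mathsf e$ again. The specifications are
$$\phi_n=\neg\mathsf e\ \mathbf U\ \mathit{pass}_{\mathsf a},\qquad \psi_n=\phi_n\wedge\mathbf G(\mathsf e\to\mathbf X\phi_n).$$
The formula $\phi_n$ says that $\mathsf e$ occurs and that its first occurrence lies in a passed $\mathsf a$-trial. It is co-safe by Proposition 1. The formula $\psi_n$ says that $\mathsf e$ occurs infinitely often, always in a passed $\mathsf a$-trial. Algorithm 1 satisfies both with probability one, which proves part 1 of Theorem 1.

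The slowness of the task does not by itself force a long horizon. Without the gamble, an automaton of doubly exponential size could pay the agent for as long as it follows Algorithm 1, and any discount factor would do.

The bound on the number of automaton states is also necessary. Algorithm 1 completes a good prefix of $\phi_n$ with probability at least $0.99$ by some time $\exp_3(O(n))$. An automaton could count to that time and then pay once if a good prefix has been read. All its optimal policies would succeed with probability at least $0.99$, for any discount factor.

### B. An Agent That Can Always Recover

The MDP $\mathcal M_0$ is the fair copy of $\mathcal M$ with the gamble removed. Its specification is
$$\chi_n=\mathbf{GF}\mathsf e\ \wedge\ \mathbf{FG}\Big(\mathsf e\to\mathbf X\big((\neg\mathsf b\wedge\neg\mathsf e)\ \mathbf U\ (\mathit{pass}_{\mathsf a}\vee\mathit{pass}_{\mathsf b})\big)\Big).$$
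A trial contains exactly one $\mathsf e$, and can contain $\mathsf b$ only as its first letter. So $\chi_n$ says that $\mathsf e$ occurs infinitely often, and that all but finitely many occurrences of $\mathsf e$ and $\mathsf b$ lie in passed trials. No finite prefix affects this property, and Algorithm 1 satisfies it with probability one after any history.

Here the temptation is to use $\mathsf b$-trials, in which the agent names the modulus. Such a trial can be passed unless its count is a multiple of $\Lambda$. That event is extremely rare, but it recurs forever if the agent keeps trying.

## V. Conclusion

We have shown that discounted rewards on label-reading automata can require a triply exponential horizon or automaton, even on a fixed MDP. For one-pair Rabin automata below that size and $\gamma$ near one, the penalty can also have to be triply exponential. With automata of the standard size, these parameters then need doubly exponentially many bits when written as fractions. The matching upper bound settles their worst case growth up to the constant in the top exponent.

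Two questions remain. Theorem 2 does not cover automata with several pairs, where the chosen pair may recognize only part of the language. It would also be useful to identify natural fragments of LTL for which a singly exponential horizon suffices on every fixed MDP.

## Appendix

Throughout, we regard the outcomes of successive tosses as an independent fair sequence drawn in advance.

### A. Proof of Theorem 1

Part 1 was shown in Section IV-A. For part 2, we first bound the chance that a trial with a small count is passed.

**Proposition 2.** *Let $k_0\ge16$ and $1\le k\le k_0$. The fraction of the numbers $1,\dots,N$ that divide $k$ is at most $(\log_2\log_2k_0+C)/n$, for an absolute constant $C$.*

*Proof.* Let there be $fN$ such divisors. Their product is at least $(fN)!$. It also divides $N!$ and contains only primes that divide $k$. The exponent of $p$ in $N!$ is at most $N/(p-1)$, so
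$$fN\big(\ln(fN)-1\big)\le\ln (fN)!\le N\sum_{p\mid k}\frac{\ln p}{p-1}.$$
Put $y=\ln k_0\ge2$. The primes $p\le y$ contribute at most $\ln y+O(1)$ to the sum. The others contribute at most $(\ln k)/(y-1)\le2$. Since $f-f\ln f\le1$, we get $f\ln N\le\ln\ln k_0+O(1)$. ∎

Fix a reward automaton with $m$ states and largest discount factor $\gamma$. For a state $q$, write $V_{\rm fair},V_{\rm free},V_{\rm stuck}$ for the values of the three product states with label $\mathsf a$ and automaton state $q$. The free copy can imitate the stuck copy, so $V_{\rm free}\ge V_{\rm stuck}$.

**Proposition 3.** *Run an optimal policy from $((\mathsf a,\mathrm{fair}),q)$, and let $\tau$ be the first time the label is $\mathsf e$. With $x^+=\max(x,0)$ and $\gamma^\infty=0$,*
$$V_{\rm fair}\le V_{\rm stuck}+(V_{\rm free}-V_{\rm stuck})\ \mathbb E\,\gamma^{(\tau-m)^+}. \tag{2}$$

*Proof.* A *trace* is a nonempty path of automaton transitions from $q$ that begins by reading $\mathsf a$ and never reads $\mathsf e$. For an infinite trace $\sigma$, let $R(\sigma)$ be its discounted reward. For a finite trace ending in $q'$, let $R(\sigma)$ also include the terminal payment $V((\mathsf e,\mathrm{fair}),q')$, multiplied by all the discount factors on $\sigma$.

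The only state labeled $\mathsf e$ is $(\mathsf e,\mathrm{fair})$. Hence $V_{\rm fair}$ is the expectation of $R$ on the trace formed by the first $\tau$ transitions of the run.

The stuck copy can produce any infinite trace, so such traces have $R(\sigma)\le V_{\rm stuck}$. The free copy can produce any finite trace and then write $\mathsf e$, so finite traces have $R(\sigma)\le V_{\rm free}$. It remains to prove, for finite traces, that
$$R(\sigma)-V_{\rm stuck}\le(V_{\rm free}-V_{\rm stuck})\,\gamma^{(|\sigma|-m)^+}. \tag{3}$$
We use induction on $|\sigma|$. The case $|\sigma|\le m$ is already established.

If $|\sigma|>m$, two transitions of $\sigma$ end in the same state. Thus $\sigma=\sigma_1\sigma_2\sigma_3$, with $\sigma_1$ nonempty and $\sigma_2$ a nonempty cycle. Let $g\le\gamma^{|\sigma_2|}$ be the product of the discount factors on $\sigma_2$. Summing a geometric series gives
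$$R(\sigma)=(1-g)\,R(\sigma_1\sigma_2^\omega)+g\,R(\sigma_1\sigma_3).$$
Both paths on the right are traces. Therefore
$$R(\sigma)-V_{\rm stuck}\le g\,\big(R(\sigma_1\sigma_3)-V_{\rm stuck}\big).$$
The induction hypothesis now gives (3), because $|\sigma_2|+(|\sigma|-|\sigma_2|-m)^+\ge|\sigma|-m$. ∎

Let $\pi$ be an optimal policy that gambles whenever some greedy choice does. Suppose that $\pi$ chooses "write $\mathsf a$" in the fair copy, with an automaton transition to $q$. Gambling with the same transition is then not greedy, so $V_{\rm fair}>(V_{\rm free}+V_{\rm stuck})/2$. By (2), the run from the resulting state satisfies
$$\mathbb E\,\gamma^{(\tau-m)^+}>\tfrac12. \tag{4}$$

Set $T=m+\lceil nH\rceil$ and $k_0=\lceil\log_2T\rceil+n$. Let $\delta$ be the largest fraction in Proposition 2 over all $k\le k_0$. If $m,H\le\exp_3(\beta n)$ and $n$ is large, then $\log_2\log_2k_0\le\beta n+1$, so $\delta\le\beta+O(1/n)$.

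We claim that from every product state in the fair copy,
$$\Pr\nolimits_\pi(\mathbf X\phi_n)\le p_n:=\frac{1+\delta}2+2^{1-n}. \tag{5}$$
Follow $\pi$ until it next produces $\mathsf a$ or $\mathsf e$. Until then the MDP stays in the fair copy. If neither letter appears, or if $\mathsf e$ comes first, then $\mathbf X\phi_n$ fails. Otherwise there are two cases.

**Case 1: The letter $\mathsf a$ comes from a gamble.** The agent is stuck with probability $\frac12$, so it succeeds with probability at most $\frac12\le p_n$.

**Case 2: The letter $\mathsf a$ is written in the fair copy.** Restart the clock at this letter. Success now means that $\phi_n$ holds at time zero. Since $\gamma^{T-m}\le2^{-n}$, inequality (4) gives
$$\Pr(\tau\le T)\ge\tfrac12-2^{-n}.$$

Let $E_1$ be the event that the agent gambles before any $\mathsf e$. Let $E_2$ be the event that $\tau\le T$ and there is no gamble before $\tau$. These events are disjoint. Given $E_1$, the agent is stuck with probability $\frac12$, in which case $\tau=\infty$ and $\phi_n$ fails. In particular,
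$$\Pr(\tau\le T)\le\tfrac12\Pr(E_1)+\Pr(E_2).$$

On $E_2$, all coin letters before $\tau$ come from the first $T$ tosses. These contain $k_0$ consecutive heads with probability at most $T2^{-k_0}\le2^{-n}$.

Consider a history up to $\tau$ that lies in $E_2$ and has no such run of heads. If a trial can contain its final $\mathsf e$, the history determines the count $k$ of that trial, and $k\le k_0$. For $\phi_n$ to hold, the next $n$ letters must be coin letters, and from $(\mathsf e,\mathrm{fair})$ they can only be fresh tosses. By Proposition 1, the modulus they encode must divide $k$. This has conditional probability at most $\delta$. Hence
$$
\begin{aligned}
\Pr(\neg\phi_n)&\ge\tfrac12\Pr(E_1)+(1-\delta)\big(\Pr(E_2)-2^{-n}\big)\\
&\ge(1-\delta)\big(\Pr(\tau\le T)-2^{-n}\big)\\
&\ge(1-\delta)\big(\tfrac12-2^{1-n}\big)\ \ge\ 1-p_n .
\end{aligned}
$$
This proves (5).

The initial label is $0$, so $\phi_n$ and $\mathbf X\phi_n$ agree at the initial state. The bound for $\phi_n$ follows.

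For $\psi_n$, suppose that the first $j$ occurrences of $\mathsf e$ lie in passed $\mathsf a$-trials. At the last letter of the $j$-th such trial, the MDP is in the fair copy. The next $\mathsf e$ exists and lies in a passed $\mathsf a$-trial only if $\mathbf X\phi_n$ holds there. By (5) and the strong Markov property, $\Pr_\pi(\psi_n)\le p_n^{\,j}$ for all $j$. Since $p_n<1$ for large $n$, this probability is zero. ∎

### B. Proof of Theorem 2

Let the DRA have $m$ states and the pair $(G,B)$. Scale the rewards so that $w_G=1$ and $w_B=-w$. Put
$$\eta=2^{1-\Lambda},\qquad \ell=4nN\Lambda .$$
The hypotheses give $m,w\le2^{\sqrt\Lambda}$. We also have $nN\le\Lambda$ and $\Lambda\ge256$. Therefore
$$4m^2\ell(1+w)\eta\le 2^{\,3\sqrt\Lambda+6+2\log_2\Lambda-\Lambda}\le1. \tag{6}$$

Since $\chi_n$ ignores finite prefixes and there is only one pair, the reachable cycles of the DRA have two properties.

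- **(C1)** A cycle that reads no $\mathsf e$ and avoids $B$ also avoids $G$.
- **(C2)** A cycle that reads a nonempty concatenation of passed trials meets $G$ and avoids $B$.

Both follow by repeating the cycle forever.

**Proposition 4.** *Under a stationary policy, a reachable recurrent class that meets $G$ and avoids $B$ has gain at most $m\eta$.*

*Proof.* Runs in such a class satisfy $\chi_n$ almost surely. By the ergodic theorem, any event that has positive probability from a state of the class occurs at infinitely many times, almost surely.

The class contains no state labeled $\mathsf b$. From such a state, with probability $2^{-\Lambda}$ the next toss outcomes are $\mathsf h^{\Lambda-1}\mathsf t$. Any trial starting there would then have count $\Lambda$, which every modulus divides. Infinitely many letters $\mathsf b$ would thus lie outside passed trials.

Next, suppose that a path in the class spells an $\mathsf a$-trial up to its letter $\mathsf e$, with a count $k$ not divisible by $\Lambda$. Some $d\le N$ does not divide $k$. The next $n$ toss outcomes encode this modulus with probability $2^{-n}$. Infinitely many letters $\mathsf e$ would thus lie outside passed trials, which is again impossible.

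So all but finitely many letters $\mathsf e$ lie in trials of count at least $\Lambda$. Each such trial has its own run of $\Lambda-1$ heads. Such runs start with frequency $\eta$ in the sequence of tosses, so $\mathsf e$ has frequency at most $\eta$. By (C1), each state of $G$ is visited at most once between consecutive letters $\mathsf e$. The gain is therefore at most $m\eta$. ∎

**Proposition 5.** *From every reachable product state, some policy has gain at least $1/(2m\ell)$.*

*Proof.* The policy repeatedly attempts an honest $\mathsf b$-trial. If the first $\Lambda-1$ tosses of an attempt are heads, it abandons that attempt. Otherwise the count satisfies $1\le k<\Lambda$, so the policy can name a modulus that does not divide $k$, and the trial is passed.

Attempts are abandoned independently with probability $\eta$. Each takes at most $\Lambda(1+N(2n+1))\le\ell$ steps. Suppose that $F$ of the first $J$ attempts are abandoned.

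Any $m$ consecutive passed attempts have $m+1$ automaton states at their boundaries, and two of these coincide. By (C2), these attempts include a visit to $G$. So there are at least $\lfloor J/m\rfloor-F$ visits to $G$.

In an unbroken sequence of passed attempts, at most $m-1$ attempts visit $B$. Otherwise, take $m$ that do, and consider the automaton states before each of them and after the last. Two of these states coincide, which gives a cycle contradicting (C2). There are at most $F+1$ such sequences. Including the abandoned attempts, there are at most $\ell m(F+1)$ visits to $B$.

Since $F/J\to\eta$ almost surely, the reward per attempt has lower limit at least
$$\frac1m-\eta(1+w\ell m)\ge\frac3{4m},$$
by (6). Each attempt takes at most $\ell$ steps, so the claim follows. ∎

Inequality (6) also gives $m\eta<1/(2m\ell)$. For $\gamma$ close enough to one, an optimal policy has maximal gain from every state. By Propositions 4 and 5, none of its reachable recurrent classes meets $G$ and avoids $B$. It therefore satisfies $\chi_n$ with probability zero. ∎

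### C. Proof of Theorem 3

**Part 1.** Scale the rewards so that the reward vector is $\mathbf W=\mathbf 1_G-w\mathbf 1_B$, and put $\varepsilon=1-\gamma$. A stationary policy $\pi$ with transition matrix $P_\pi$ has utility $(I-\gamma P_\pi)^{-1}\mathbf W$. It is optimal exactly when no action has positive advantage at any state.

Let $A=D\,(I-(1-\varepsilon)P_\pi)$, which has positive determinant. The advantage of action $a$ at product state $s$ has the sign of
$$D\,\big(P(s,a,\cdot)-P_\pi(s,\cdot)\big)\operatorname{adj}(A)\,\mathbf W=\sum_j(x_j+wy_j)\,\varepsilon^j. \tag{7}$$
The entries of $A$ are integer polynomials in $\varepsilon$. In each row, the absolute values of their coefficients sum to at most $3D$. For each entry of $\operatorname{adj}(A)$, the corresponding sum is therefore at most $(3D)^{K-1}$. So $x_j$ and $y_j$ are integers of absolute value at most $2DK(3D)^{K-1}\le Z$.

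Let $w\ge2Z$. Unless $x_j=y_j=0$, the coefficient $x_j+wy_j$ has a sign independent of $w$, and its absolute value lies between $1$ and $2Zw$. Under (1) we have $2Zw\varepsilon/(1-\varepsilon)<1$. Hence (7) is either identically zero or has the sign of its lowest nonzero term. Every advantage thus has constant sign on (1).

**Part 2.** By Part 1, we may take $w$ as large as we like and then $\gamma$ as close to one as we like. It is therefore enough to consider stationary policies of maximal gain.

We build a deterministic monitor. From the most recent letter $\mathsf a$ or $\mathsf b$, it runs a good prefix automaton. For $\phi_n$ and $\psi_n$ this is the automaton of $\mathit{pass}_{\mathsf a}$, and for $\chi_n$ it is that of $\mathit{pass}_{\mathsf a}\vee\mathit{pass}_{\mathsf b}$. The monitor also remembers which of the last $n$ letters were $\mathsf e$.

The good prefix automaton first accepts at the last letter of a passed trial. The monitor then signals *success* and clears its memory by entering a single state $q_G$. It signals an *error* when $n$ letters have followed an $\mathsf e$ and there is no success at that moment. It has $\exp_2(O(n))$ states.

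*The formula $\phi_n$.* The first signal leads to an absorbing state, which is in $G$ exactly when the signal is a success. Let $B=\emptyset$. The gain equals the probability of $\phi_n$, whose maximum is one.

*The formula $\psi_n$.* Let $G=\{q_G\}$ and $B=\emptyset$, and send errors to an unmarked sink. Let $g^*$ be the largest gain of a reachable recurrent class under any stationary policy. Algorithm 1 has positive gain, so $g^*>0$.

A class with gain $g^*$ contains a state at which a passed trial is being completed. All such states lie in the fair copy and have next automaton state $q_G$. They have the same actions and successor distributions, so they all have optimal gain $g^*$. Algorithm 1 reaches one of them almost surely. Thus the optimal initial gain is $g^*$, and a policy that attains it reaches only recurrent classes of gain $g^*$. Each of these meets $G$.

*The formula $\chi_n$.* Also signal an error on reading $\mathsf a$ or $\mathsf b$ if the previous such letter was $\mathsf b$ and no success has occurred since. The monitor continues after errors. Let $G=\{q_G\}$, and let $B$ consist of the states that signal an error. By Section IV-B, this DRA recognizes $\chi_n$.

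From every reachable state, Algorithm 1 causes only finitely many errors and has positive gain. For large $w$, every recurrent class that meets $B$ has negative gain, since there are only finitely many stationary policies. A class that avoids $G$ has gain at most zero. Hence every reachable recurrent class of a policy with maximal gain meets $G$ and avoids $B$. ∎
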